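\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Debiasing Piecewise Deterministic Markov Process samplers\\ faster than they mix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupled estimators are meant to replace a long Markov trajectory by many processors. On a double-well target, however, averaging independent coupled replicates still takes a time exponential in the barrier height. We show that communicating processors can avoid this wait. Suppose that, on a set of overwhelming mass, two independent draws from any one distribution coalesce with probability at least $q$ when given the same random numbers. For a sampler with finite $L^2$ relaxation time, a bounded initial density and a bounded test function, we compute an exactly unbiased version of the $N$-step ergodic average in an expected number of parallel rounds that is polynomial in $1/q$ and $1/\eps$, and \emph{polylogarithmic in $N$ and in the relaxation time}. It takes $(1+\eps)N$ simulator calls, plus a term independent of $N$. We verify the assumptions for the bouncy particle and Zig-Zag samplers with Gaussian refreshment, on dissipative potentials with a fixed Hessian bound. The parallel time is polynomial in the barrier height in any fixed dimension. It is also polynomial in the dimension when the potential is strongly convex apart from a fixed number of unknown directions and the refreshment rate is polynomially large.
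\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) methods and piecewise deterministic Markov process (PDMP) samplers approximate an expectation $\pi(h)$ by averaging $h$ along one long trajectory. A short trajectory remembers where it started, and averaging many of them does not make it forget. The coupled estimators of \citet{GR} and \citet{JOA}, carried over to PDMP samplers by \citet{CSC}, remove this bias. The hope attached to them is that accuracy can then be bought with processors instead of iterations.

This hope is only partly met. Two coupled processes that fall into different modes have to be followed, one step after another, until one of them crosses a barrier. These are the replicates that carry the information on the weights of the modes, so they cannot be dropped, and more processors do not shorten them.

The aim of this article is to remove that wait. We show that couplings which work only \emph{within} modes suffice to compute the estimator of \citet{CSC} in a parallel time polylogarithmic in the relaxation time, at an arbitrarily small loss of efficiency for long runs. The modes need not be known, and no transition density is evaluated. The processors do have to communicate, and their total work is still governed by the relaxation time.

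\subsection{Unbiased estimators and their completion time}

\citet{CSC} run two copies $Z^1,Z^2$ of a sampler so that $Z^1_{t+\Delta}=Z^2_t$ for all large $t$, and correct the ergodic average of $Z^1$ by the differences accumulated beforehand. Building on \citet{DGM}, they prove that the coupling time of the bouncy particle sampler has exponential tails, with unspecified constants. Completion times of independent replicates are studied by \citet{WBG}. Coupling times bound the distance to equilibrium from above \citep{BJV}, so no choice of coupling makes them uniformly short for a slowly mixing sampler. Proposition~\ref{prop:barrier} below quantifies the consequence.

In their discussion, \citet{CSC} suggest choosing the lag $\Delta$ after the fact. Inserting such a lag in the estimator can bias it. For instance, if $\Delta$ is a return time of $Z^1$ to its starting point and $Z^2$ is the shifted path, the correction vanishes and $h(Z^1_\Delta)=h(Z^1_0)$. We use the suggestion elsewhere. The lag of the estimator stays fixed, but each trajectory is assembled from pieces computed in advance, whose lags are decided when a coupling succeeds.

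\subsection{Simulation in parallel over time}

\citet{Neal} simulates segments of one chain in parallel and repairs the joins by coalescence. This is the closest ancestor of our first algorithm, but it requires chains from unrelated starting points to meet quickly. Parallel Picard schemes \citep{ACV} have round counts that grow polynomially with the log-Sobolev constant. For metastable processes, parallel replica dynamics and trajectory splicing \citep{Voter,Perez} concatenate segments computed in advance, and \citet{Aristoff} develops them for PDMPs. We borrow the idea of a stock of segments from this literature. Its analyses assume that metastable sets are given and that their quasi-stationary distributions are sampled exactly \citep{ALS}. On finite graphs, walks can be stitched at common vertices by repeated doubling \citep{LMOS}. Our second algorithm is of this kind, but has to work when independent walks never visit the same state.

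We know of no earlier result that makes the parallel time of a coupled estimator polylogarithmic in the relaxation time.

\subsection{Organisation and contributions}

\begin{enumerate}
\item Section~\ref{sec:est} introduces the coalescence index and proves the main result, Theorem~\ref{thm:est}, from a simulation theorem.
\item Section~\ref{sec:sim} proves that theorem: with index $q$, an exact trajectory of length $N$ takes $(1+\eps)N$ calls and a number of rounds polynomial in $(\log N)/(\eps q)$.
\item Section~\ref{sec:pdmp} bounds the index of the bouncy particle and Zig-Zag samplers with Gaussian refreshment. It then shows an exponential gap between our method and independent replicates.
\end{enumerate}
The letters $C,c$ denote positive constants that may change from line to line. They are absolute in Sections~\ref{sec:est} and~\ref{sec:sim}.

\section{Unbiased estimators in polylogarithmic parallel time}\label{sec:est}

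Let $(Z_t)$ be a Markov process on a standard Borel space $E$, with invariant law $\pi$ and initial law $\pi_0$. Fix $\Delta>0$, write $X_n=Z_{n\Delta}$, and let $K$ be the kernel of this chain. Discrete-time chains are included as piecewise constant paths.

\begin{definition}[Simulator]
A simulator is a measurable map $F$, with a law for a random seed $\xi$, such that $F(x,\xi)\sim K(x,\cdot)$. A \emph{call} evaluates $F$ once, and also returns the corresponding path of $Z$ over the window of length $\Delta$. A \emph{run} consists of seeds $\xi_n$ and states $X_n=F(X_{n-1},\xi_n)$. One or several runs are \emph{exact} if, given everything that preceded the request for them, all their seeds are independent with the seed law.
\end{definition}

An algorithm proceeds in \emph{rounds}. In each it makes any number of calls, whose arguments depend on earlier rounds and on auxiliary randomness. We count calls and rounds, and do not charge for drawing seeds, comparing states or communicating. On $P$ processors, the time taken is thus at most $\mathrm{calls}/P+\mathrm{rounds}$ windows.

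\begin{definition}[Coalescence index]
For finite signed measures $\mu,\nu$, let
\[
\ip{\mu}{\nu}=\iint \Prob\big(F(x,\xi)=F(y,\xi)\big)\,\mu(\mathrm{d}x)\,\nu(\mathrm{d}y),\qquad \|\mu\|^2=\ip{\mu}{\mu}.
\]
The index of $F$ on $G\subset E$ is the infimum of $\|\mu\|^2$ over probability measures $\mu$ on $G$.
\end{definition}

If $G$ is a union of $k$ sets, and any two points of the same set coalesce with probability at least $\alpha$, then the index is at least $\alpha/k$. This says nothing about how often the process moves between the sets. The inverse of the index may be read as an effective number of modes, although we never assume that such sets exist.

\begin{assumption}[Coalescence]\label{ass:q}
The index on $G$ is at least a known $q\in(0,1]$, and membership of $G$ can be tested.
\end{assumption}

\begin{assumption}[Relaxation]\label{ass:T}
For some $B\ge0$ and $T\ge1$, we have $\pi_0\le e^B\pi$ and
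$\|K^nf-\pi(f)\|_{L^2(\pi)}\le e^{1-n/T}\|f\|_{L^2(\pi)}$ for all $n\ge0$ and $f\in L^2(\pi)$.
\end{assumption}

The algorithms are not told $B$ or $T$.

\begin{lemma}\label{lem:form}
The form $\ip{\cdot}{\cdot}$ is positive semidefinite. Under Assumption~\ref{ass:T},
\[
\int\|\delta_xK^n-\pi\|^2\,\pi(\mathrm{d}x)\le e^{2-2n/T}.
\]
\end{lemma}
\begin{proof}
Take a refining sequence of finite partitions $\mathcal P_i$ that separates the points of $E$, and write $A_\xi=\{x:F(x,\xi)\in A\}$. Dominated convergence gives $\|\mu\|^2=\lim_i\E\sum_{A\in\mathcal P_i}\mu(A_\xi)^2\ge0$. For the second claim, apply Assumption~\ref{ass:T} to the indicators of the sets $A_\xi$, whose squared norms sum to one, and use Fatou's lemma.
\end{proof}

We use the following consequences of the definition throughout. The form is non-negative on positive measures, $\|\delta_x\|=1$, and $\|\mu\|$ is at most the total mass of $|\mu|$. If $Y\sim\nu$, then $\E\|\delta_Y-\nu\|^2=1-\|\nu\|^2\le1$. By Fubini's theorem, bounded measure-valued martingale increments are orthogonal for $\E\ip{\cdot}{\cdot}$.

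\begin{theorem}[Exact simulation]\label{thm:sim}
Let Assumption~\ref{ass:q} hold, and let $N\ge2$ and $\eps\in(0,1]$. There is an algorithm that returns an exact run of length $N$ from any starting point, with
\[
\E[\mathrm{calls}]\le(1+\eps)N,\qquad \E[\mathrm{rounds}]\le C\Big(\frac{\log N}{\eps q}\Big)^{c},
\]
apart from at most $N$ further sequential calls, made only if one of $X_0,\dots,X_N$ lies outside $G$.
\end{theorem}

The proof is in Section~\ref{sec:sim}.

\subsection{The coupled estimator}

Let $y_j=(1+q/32)^j$ and $b_j=\lceil y_j\rceil$. Draw $X^1_0,X^2_0$ independently from $\pi_0$, and advance $X^1$ by one step. In phase $j=1,2,\dots$, do the following.
\begin{enumerate}
\item Advance the two chains independently by $b_j$ steps, using Theorem~\ref{thm:sim} with $\eps=1$.
\item Advance both by one step with a common seed. If the results agree, stop and set $J=j$.
\end{enumerate}
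With $\kappa=\sum_{j\le J}(b_j+1)$, we have $X^1_{\kappa+1}=X^2_\kappa$. From then on the chains share their seeds. If necessary, extend $X^1$ to length $N$ using Theorem~\ref{thm:sim} with the given $\eps$. Each chain, taken alone, has independent seeds and so is a copy of the sampler.

Write $g^i_n=\Delta^{-1}\int_{n\Delta}^{(n+1)\Delta}h(Z^i_t)\dd t$, and set
\begin{equation}\label{eq:H}
\bar h_N=\frac1N\sum_{n=0}^{N-1}g^1_n,\qquad
H=\bar h_N+\sum_{n=1}^{\kappa}\min\Big(1,\frac nN\Big)\big(g^1_n-g^2_{n-1}\big).
\end{equation}
This is the averaged continuous Rhee--Glynn (ACRG) estimator of \citet{CSC}, without burn-in.

\begin{theorem}[Main result]\label{thm:est}
Let Assumptions~\ref{ass:q} and~\ref{ass:T} hold, and let $|h|\le1$, $N\ge2$ and $\eps\in(0,1]$. Put $T_*=T\{B+8+\log(30/q)\}$ and suppose that
\begin{equation}\label{eq:loc}
e^B\pi(G^c)\le q^2(N+T_*)^{-4}.
\end{equation}
Then $\E[H]=\pi(h)$, and
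\begin{align*}
\E[\mathrm{rounds}]&\le C\Big(\frac{\log(N+T_*)}{\eps q}\Big)^c,&
\E[\mathrm{calls}]&\le(1+\eps)N+\frac{CT_*}{q},\\
\E\big[(H-\bar h_N)^2\big]^{1/2}&\le\frac{CT_*^2}{q^2N},&
\E\big[(\bar h_N-\pi(h))^2\big]&\le\frac{CT_*}{N}.
\end{align*}
\end{theorem}

When $G=E$, condition~\eqref{eq:loc} is void. As $N\to\infty$, the product of cost and variance is then at most $1+\eps$ times its limit for the serial ergodic average.

\begin{proof}
\emph{Coupling time.} By \eqref{eq:loc}, $\|\pi\|^2\ge q\pi(G)^2\ge q/2$. If phase $j$ starts from $(x,x')$, it succeeds with probability
\[
\ip{\delta_xK^{b_j}}{\delta_{x'}K^{b_j}}\ge\frac q2-\|\delta_xK^{b_j}-\pi\|-\|\delta_{x'}K^{b_j}-\pi\|.
\]
The phase starts at a deterministic time, when each chain has law at most $e^B\pi$. By Lemma~\ref{lem:form}, $p_j=\Prob(J>j)$ therefore satisfies
\[
p_j\le(1-q/2)\,p_{j-1}+2e^{B/2+1-y_j/T}.
\]
We claim that $p_j\le(T_*/y_j)^8$. This is trivial when $y_j\le T_*$. Otherwise it follows by induction from
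\[
(1-q/2)(1+q/32)^8\le1-q/5,\qquad 2e^{B/2+1-y/T}\le\frac q5\Big(\frac{T_*}{y}\Big)^8\quad(y\ge T_*).
\]
The last inequality holds at $T_*$, and $y^8e^{-y/T}$ decreases beyond $8T$. Since $\kappa\le100y_J/q$, we obtain $\E[\kappa^4]\le C(T_*/q)^4$.

\emph{Bias and variance.} We have $\E g^1_n=\E g^2_n\to\pi(h)$, and $g^1_n=g^2_{n-1}$ for $n>\kappa$. By dominated convergence, $g^1_l+\sum_{n>l}(g^1_n-g^2_{n-1})$ has mean $\pi(h)$ for each $l$. The average of these variables over $0\le l<N$ is $H$. Moreover, $|H-\bar h_N|\le2\kappa^2/N$. Finally, conditioning on the path up to time $(n+1)\Delta$ gives
\[
\big|\E[(g^1_n-\pi(h))(g^1_{n+1+i}-\pi(h))]\big|\le4\min\big(1,e^{B/2+1-i/T}\big),
\]
and the sum of the right-hand side over $i\ge0$ is at most $CT_*$.

\emph{Cost.} First ignore exits from $G$. The phases take at most $C\E\kappa$ calls in expectation. Their expected number of rounds is at most
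\[
C\sum_{j\ge1}p_{j-1}\big(q^{-1}\log b_j\big)^c\le C\big(q^{-1}\log T_*\big)^{c+1}.
\]
Theorem~\ref{thm:sim} covers the final extension. Now let $p=e^B\pi(G^c)$. The probability that phase $j$ takes place and contains an exit is at most $\min(p_{j-1},4b_jp)\le2(b_jp\,p_{j-1})^{1/2}$. Exits thus add at most
\[
4\sqrt p\sum_{j\ge1}b_j^{3/2}p_{j-1}^{1/2}+N(N+1)p\le Cq^{-1}T_*^2\sqrt p+2N^2p\le C
\]
to both expectations.
\end{proof}

\section{Simulating a trajectory with lags chosen after the fact}\label{sec:sim}

We build three algorithms, each using the previous ones. The first is fast but wasteful. The second is efficient when many trajectories are wanted at once. The third joins these into a single trajectory. Until Section~\ref{sec:kill} we take $G=E$, so that
\begin{equation}\label{eq:turan}
\|\mu\|^2\ge q\,\mu(E)^2\quad\text{for every finite positive measure }\mu.
\end{equation}
As in \citet{MS}, this quadratic inequality serves as a pigeonhole principle.

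\subsection{A first, wasteful, algorithm}

Fix a length $\ell\le N$ and put $b=\lceil4q^{-1}\log N\rceil$.

\paragraph{Algorithm 1.} Draw seeds $\xi_1,\dots,\xi_\ell$ and independent uniform variables $u_1,\dots,u_\ell$. Set $t=0$, and start a list with $b$ copies of $X_0$. Repeat the following \emph{epoch} at most $\lceil2/q\rceil$ times, truncating all computations at time $\ell$.
\begin{enumerate}
\item For each $n>t$, use $u_n$ to choose a uniform entry $z_n$ of the list. In parallel over $n$, compute $F(z_n,\xi_n)$ and continue with $\xi_{n+1},\dots,\xi_{n+b}$. Also continue from $X_t$ for $b$ steps.
\item Call $n$ a \emph{hit} if $X_n=F(z_n,\xi_n)$. The run is known up to $t+b$, and a hit at $n$ reveals it up to $n+b$. Follow it in this way. If it reaches $\ell$, return it.
\item Otherwise let $t'\ge t+b$ be the first time such that none of $t'-b+1,\dots,t'$ is a hit. Append $X_{t'-b},\dots,X_{t'-1}$ to the list and set $t=t'$.
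\end{enumerate}
If the epochs are exhausted, finish sequentially. We call these last calls the \emph{overflow}.

\begin{lemma}\label{lem:one}
Let $\Lambda=Cq^{-2}\log N\ge3$, with $C$ large enough. Algorithm~1 is exact. It makes at most $\Lambda\ell$ calls and, overflow aside, takes at most $\Lambda$ rounds. The expected overflow is at most $\ell/N$.
\end{lemma}
\begin{proof}
The output is the run determined by the initial seeds, and the deterministic bounds are immediate. It remains to show that overflow has probability at most $1/N$.

The list in force when the run passes time $n$ depends only on $(\xi_i,u_i)_{i<n}$. Given these variables, $n$ is a hit with probability $p_n=\ip{\delta_{X_{n-1}}}{\bar\mu}$, where $\bar\mu$ is the empirical law of that list. Put $p_n=0$ after the last epoch. Since $(1-p)e^p\le1$, the product of the factors $e^{p_n}\mathbf 1\{n\text{ is not a hit}\}$ is a supermartingale. Hence, outside an event of probability $Ne^{-qb/2}\le1/N$, every window of $b$ times without a hit has $\sum p_n\le qb/2$.

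Let $\mu_1,\dots,\mu_k$ be the empirical laws of the successive groups of $b$ entries of the list. Outside that event, $\ip{\mu_j}{\mu_1+\dots+\mu_{j-1}}\le(j-1)q/2$. By \eqref{eq:turan},
\[
qk^2\le\|\mu_1+\dots+\mu_k\|^2\le k+qk(k-1)/2 .
\]
Thus $k<2/q$, and the epochs are not exhausted.
\end{proof}

From now on we charge $\Lambda\ell$ calls for each use of Algorithm~1, and count rounds without overflow. By the lemma, all overflows together add to the expected number of rounds at most the expected total charge divided by $N$. This will be a constant.

\subsection{Many trajectories at once}

We now want runs of length $\ell\le N$ from points $x_1,\dots,x_M$, where $M\le N$. Their midpoints cannot be predicted individually, but their empirical distribution can. We therefore compute the second halves in advance, and let the couplings decide which run receives which. Put $M_0=\lceil M^{2/3}\rceil$, $n_0=\lceil q^{-1}\log N\rceil$ and $\ell_0=2\lceil n_0/\eps\rceil$.

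\paragraph{Algorithm 2.} If $\ell\le\ell_0$, simulate the runs directly. Otherwise let $\ell'=\lfloor\ell/2\rfloor$.
\begin{enumerate}
\item Use Algorithm~1 to make $M_0$ independent pilot runs of length $\ell'$, each from a uniformly chosen $x_i$. Draw $x'_1,\dots,x'_M$ independently and uniformly from their endpoints.
\item Make two independent recursive requests in parallel: the first halves, of length $\ell'$ from the $x_i$, and the \emph{spare} runs, of length $\ell-\ell'$ from the $x'_i$.
\item For $t=1,\dots,n_0$, pair the unattached main runs with the unattached spares by a uniform random bijection. Extend each of these main runs using the $t$th seed of its partner. If the two resulting states agree, attach the pair: the main run takes the rest of the spare.
\item Finish the unattached main runs by Algorithm~1.
\end{enumerate}

\begin{lemma}\label{lem:many}
Let $\Lambda_1=Cq^{-3}\log^2N\ge\Lambda$, with $C$ large enough. Algorithm~2 is exact, takes at most $\Lambda_1/\eps$ rounds, and makes at most $\{(1+\eps)M+\Lambda_1M^{2/3}\}\ell$ calls in expectation.
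\end{lemma}
\begin{proof}
By induction, the seeds of the spares are independent given the pilots, the $x'_i$ and the first halves. At step $\ell'+t$, each main run uses the $t$th seed of a different spare, or a fresh seed. The assignment does not depend on the spares' seeds of index $t$ or more. This proves exactness.

After $t$ pairing steps, let $\alpha_t$ and $\beta_t$ put mass $1/M$ on the state of each unattached main run and spare, respectively. Let $w_t$ be their common total mass. Attached pairs cancel, so $\alpha_t-\beta_t$ is also the difference between the empirical laws of \emph{all} main runs and \emph{all} spares. Both have mean $M^{-1}\sum_i\delta_{x_i}K^{\ell'+t}$. The main runs are independent by exactness, the pilots are independent, and the spares are independent given the pilots. Therefore
\[
\E\|\alpha_t-\beta_t\|\le M^{-1/2}+M_0^{-1/2}+M^{-1/2}\le3M_0^{-1/2}.
\]
If $w_t>0$, the conditional mean of the mass attached at the next step is
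\[
\frac{\ip{\alpha_t}{\beta_t}}{w_t}\ge\frac{\|\alpha_t\|^2-w_t\|\alpha_t-\beta_t\|}{w_t}\ge qw_t-\|\alpha_t-\beta_t\|.
\]
Hence $\E w_{t+1}\le(1-q)\E w_t+3M_0^{-1/2}$, and $\E w_{n_0}\le4q^{-1}M_0^{-1/2}$.

The recursion has depth at most $C\log N$, and the lengths at each depth sum to at most $\ell$. Steps 1 and 4 cost at most $\Lambda\ell(M_0+4q^{-1}MM_0^{-1/2})\le6q^{-1}\Lambda M^{2/3}\ell$ per depth. The leaves cost $M\ell$. If there is any split, every leaf has length at least $n_0/\eps$. There are thus at most $\eps\ell/n_0$ splits, and step 3 costs at most $\eps M\ell$ in all. The number of rounds is at most $\ell_0+C(2\Lambda+n_0)\log N$.
\end{proof}

\subsection{One long trajectory}

A single trajectory cannot be forecast by pilots, since it may settle in any one of several modes. We keep instead a population of \emph{scouts}, sampled from its own past. Each scout holds a \emph{tape}, an unread run starting at its current state. The main run couples with a scout, takes its tape, and moves to the end of it. Used tapes are replaced in batches. The difficulty is to show that a small population serves almost all requests, although failed couplings displace the scouts.

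Define, in this order,
\[
\eta=\frac\eps\Lambda,\quad \theta=\frac{\eta q}4,\quad n=\Big\lceil\frac4\theta\log\frac1\eta\Big\rceil,\quad S=\Big\lceil\frac{64}{\eta^2\theta^2}\Big\rceil,\quad M=\Big\lceil\frac{\Lambda_1^3}{\eps^3}\Big\rceil,\quad s=\lceil\eps M\rceil,\quad \ell_*=\frac{16S^2Mn}{\eps}.
\]
Each of $n,S,M,\ell_*$ is bounded by a polynomial in $(\log N)/(\eps q)$. If $N\le SM\ell_*$, sequential simulation proves Theorem~\ref{thm:sim}. Otherwise put $\ell=\lceil N/(SM)\rceil\ge\ell_*$. We simulate $N'=SM\ell\le(1+\eps)N$ steps, in $S$ \emph{generations} of length $M\ell$. Let $\nu_g$ be the empirical law of the $X_t$ with $(g-1)M\ell\le t<gM\ell$.

\paragraph{Algorithm 3.} Simulate generation 1 by Algorithm~1. After each generation $g$, create $s$ scouts at independent draws from $\nu_g$. In each generation $g\ge2$, proceed as follows.
\begin{enumerate}
\item Use Algorithm~2 to give a tape of length $\ell+SMn$ to every scout that has none.
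\item Draw an independent offset $O_g$, uniform on $\{0,\dots,\ell-1\}$. Advance the main run by $O_g$ steps with Algorithm~1.
\item Simulate $M-1$ consecutive \emph{stretches} of length $\ell$. Each starts with exactly $n$ \emph{ticks}.
\begin{enumerate}
\item At every tick, each scout advances one step. It reads the next entry of its tape, or makes a call with a fresh seed if it has no tape.
\item If the main run has not yet joined a scout in this stretch, it chooses one uniformly before the tick, and advances with that scout's seed. It \emph{joins} the scout if the results agree and the scout has a tape. It then completes the stretch by copying the tape, which the scout loses.
\item If there is no join in $n$ ticks, the stretch \emph{fails} and is completed by Algorithm~1.
\end{enumerate}
\item Simulate the last $\ell-O_g$ steps by Algorithm~1.
\end{enumerate}

There are fewer than $SMn$ ticks in all, so tapes never run out. During the stretches, fewer than $M$ scouts are without one.

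By Lemma~\ref{lem:many}, the tapes consist of independent seeds, and no decision of Algorithm~3 depends on an unread entry. For questions of law we may thus regard each seed as drawn when it is first read. Every step of the main run uses a seed that is being read for the first time and was selected beforehand. So the main run is exact, even conditionally on the offsets. In particular, $X$ is independent of the offsets. In the same way, at each tick the scouts make conditionally independent $K$-steps.

\begin{lemma}\label{lem:fail}
The expected number of failed stretches is at most $5\eta SM$.
\end{lemma}
\begin{proof}
Write $\sigma_g=\nu_1+\dots+\nu_{g-1}$.

\emph{Step 1: most states can couple with the past.} Call a time $t$ of generation $g$ \emph{bad} if $\ip{\delta_{X_t}}{\sigma_g}<\theta S$. Let $\nu'_g\le\nu_g$ be the contribution of the bad times, and let $\phi$ be their overall proportion. By \eqref{eq:turan},
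\[
q\phi^2S^2\le\Big\|\sum_g\nu'_g\Big\|^2\le\sum_g\|\nu_g'\|^2+2\sum_g\ip{\nu'_g}{\sigma_g}\le\phi S+2\theta\phi S^2 .
\]
Thus $\phi\le1/(qS)+2\theta/q\le\eta$ on every trajectory. Badness depends on $X$ alone. Given $X$, a fixed time lies exactly $i$ steps after the start of a stretch with probability at most $1/\ell$, for each $0\le i<n$. The expected number of ticks that start at a bad time is therefore at most $\eta SMn$.

\emph{Step 2: the scouts still represent the past.} Fix a tick of generation $g$. Let $Y_a$ be the state of scout $a$ just before it, and put
\[
D=\frac1{Ss}\Big\|\sum_a\delta_{Y_a}-s\sigma_g\Big\|.
\]
A scout created after generation $i$ has made a deterministic number $j_i\le SMn$ of steps. The difference $\delta_{Y_a}-\nu_iK^{j_i}$ is a sum of martingale increments, one for its creation and one for each tick. Simultaneous increments of different scouts are conditionally independent. These differences are thus orthogonal, and each has mean square norm at most one. Their sum has expected norm at most $\sqrt{Ss}$.

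Next, extend $X$ beyond $N'$ if needed. For $j\le SMn$, summing over the times of generation $i$,
\[
\nu_iK^j-\nu_i=\frac1{M\ell}\sum_t\big(\delta_{X_t}K^j-\delta_{X_{t+j}}\big)+\frac1{M\ell}\sum_t\big(\delta_{X_{t+j}}-\delta_{X_t}\big).
\]
Terms of the first sum have mean square norm at most one, and are orthogonal when their indices differ by at least $j$. The second sum telescopes to at most $2j$ point masses. Hence
\[
\E\|\nu_iK^j-\nu_i\|\le\Big(\frac{2j}{M\ell}\Big)^{1/2}+\frac{2j}{M\ell}\le4\Big(\frac{Sn}\ell\Big)^{1/2}\le S^{-1/2}.
\]
Altogether $\E D\le2S^{-1/2}\le\eta\theta/4$, so $\Prob(D>\theta/4)\le\eta$.

\emph{Step 3: joining.} Call a tick \emph{poor} if it starts at a bad time or has $D>\theta/4$. As long as the main run has not joined, we know before each tick whether it is poor. At a tick that is not, the main run, in state $x$, joins with conditional probability at least
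\[
\frac{\sum_a\ip{\delta_x}{\delta_{Y_a}}-M}{Ss}\ge\theta-D-\frac1{\eps S}\ge\frac\theta2 .
\]
The probability that a given stretch fails with at most $n/2$ poor ticks is thus at most $e^{-\theta n/4}\le\eta$. By Steps 1 and 2, the expected total number of poor ticks is at most $2\eta SMn$. So the expected number of stretches with more than $n/2$ of them is at most $4\eta SM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim} when $G=E$]
The first generation costs $\Lambda M\ell\le\eps N'$ calls. Steps 2 and 4 of Algorithm~3 cost at most $S\Lambda\ell\le\eps N'$. Each tick needs at most $M$ calls, for a total of at most $SM^2n\le\eps N'$. Failed stretches cost at most $5\eta SM\Lambda\ell=5\eps N'$ in expectation. Each generation orders at most $M+s\le(1+2\eps)M$ tapes, of length at most $(1+\eps)\ell$. By Lemma~\ref{lem:many} and $\Lambda_1\le\eps M^{1/3}$, the tapes cost at most $(1+C\eps)N'$ in expectation.

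The total is at most $(1+C\eps)N$. The expected number of rounds, overflow included, is at most $S\{\Lambda_1/\eps+2\Lambda+M(n+\Lambda)\}+C$. Rescaling $\eps$ finishes the proof.
\end{proof}

\subsection{Restricting to a subset}\label{sec:kill}

For general $G$, modify $F$ so that any result outside $G$ becomes an absorbing state $\partial$. A probability measure on $G\cup\{\partial\}$ giving mass $a$ to $G$ then has squared norm at least $qa^2+(1-a)^2\ge q/2$. Apply the case already proved to this simulator, starting from $\partial$ if $X_0\notin G$. Keep the seeds of its output and, if it reaches $\partial$, compute the true states from there on sequentially. This proves Theorem~\ref{thm:sim}. \qed

\section{Coupling the bouncy particle and Zig-Zag samplers}\label{sec:pdmp}

\subsection{The two samplers}

Let $\pi(x,v)\propto\exp(-U(x)-|v|^2/2)$ on $\mathbb R^d\times\mathbb R^d$. In both samplers the position moves at velocity $v$, and $v$ is redrawn from $\mathcal N(0,I)$ at rate $\lambda>0$. The bouncy particle sampler \citep[BPS,][]{BVD} reflects $v$ in the hyperplane orthogonal to $\nabla U(x)$, at rate $(v\cdot\nabla U(x))_+$. The Zig-Zag sampler \citep[ZZS,][]{BFR} flips $v_i$ at rate $(v_i\partial_iU(x))_+$. We use its version with Gaussian velocities, as in \citet{LW}. \citet{CSC} anticipated that such extra randomness would help to couple it. We call both kinds of event \emph{bounces}. They preserve $|v|$, and their total rate is at most $|v||\nabla U(x)|$.

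\begin{assumption}[Smoothness and dissipativity]\label{ass:U}
The potential $U$ is $C^2$, with $\nabla U(0)=0$. For some $L,B\ge1$, we have $\|\nabla^2U\|\le L$, $x\cdot\nabla U(x)\ge|x|^2/2-B$, and $\pi_0\le e^B\pi$.
\end{assumption}

\begin{assumption}[Few non-convex directions]\label{ass:r}
There is an orthogonal projection $\Pi$ of rank $r$ such that $\nabla^2U(x)\succeq I-L\Pi$ for all $x$.
\end{assumption}

With $L$ and $r$ fixed, these assumptions allow barriers of height proportional to $B$. No product structure is assumed, and $\Pi$ is not given to the algorithm.

\subsection{Constructing the simulators}

A \emph{flight} is the path between two refreshments, or before the first. The seed specifies the exponential duration $\tau_j$ of every flight. It also holds, for each flight, a Gaussian vector $w_j$ and a marked unit-rate Poisson process on $\mathbb R_+^2$, from which the bounces are obtained by thinning. By default the refreshed velocity is $w_j$.

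To make positions agree we use the multishift coupler of \citet{Wilson}; see also the random grids of \citet{Neal}. Take independent $\varrho_i\sim\chi_3$ and uniform $u_i\in[0,1]$. Let $\Gamma_\sigma(x)_i$ be the point of $2\sigma\varrho_i(\mathbb Z+u_i)$ nearest to $x_i$. Given $\varrho_i$, the displacement is uniform on $[-\sigma\varrho_i,\sigma\varrho_i]$. A coordinate of a uniform point on the two-dimensional sphere is uniform, so
\begin{equation}\label{eq:grid}
\Gamma_\sigma(x)\sim\mathcal N(x,\sigma^2I),\qquad
\Prob\big(\Gamma_\sigma(x)\ne\Gamma_\sigma(y)\big)\le\sum_i\E\frac{|x_i-y_i|}{2\sigma\varrho_i}\le\frac{\sqrt d\,|x-y|}{\sigma}.
\end{equation}
A group of consecutive flights, starting at position $x$, is \emph{snapped} if its refreshed velocities are
\[
v_j=w_j+\frac{\tau_j}{\sigma^2}\Big(\Gamma_\sigma(x)-x-\sum_i\tau_iw_i\Big),\qquad\sigma^2=\sum_i\tau_i^2,
\]
with sums over the group and a fresh grid. This replaces one orthogonal component of a standard Gaussian vector by an independent copy. Given $x$ and the durations, the $v_j$ are therefore independent standard Gaussians, and the law of the sampler is unchanged. Without bounces, the group ends at $\Gamma_\sigma(x)$.

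\begin{proposition}\label{prop:index}
Let Assumption~\ref{ass:U} hold, and let $G_R=\{|x|\le R,\ |v|\le R\}$. The following hold for the BPS and for the ZZS.
\begin{enumerate}
\item[(a)] For every $\lambda>0$ there is a simulator with $\Delta=1$ whose index on $G_R$ is at least $R^{-2d-2}/C$ for all $R\ge1$. Here $C$ depends on $d,L,\lambda$.
\item[(b)] Let Assumption~\ref{ass:r} also hold. There are $R_0$ and $c$, depending only on $r$ and $L$, with the following property. For $R\ge\max(R_0,\sqrt{d+B})$ and $\lambda=R^c$, there is a simulator with $1\le\Delta\le R^{c+1}$ whose index on $G_R$ is at least $R^{-c}$.
\end{enumerate}
In both cases the simulator is obtained by snapping fixed groups of flights, and does not use $\Pi$.
\end{proposition}

The proof is in Appendix~\ref{app}.

\subsection{Verifying the assumptions}

Let $m\in(0,1]$ be the largest number such that $m\operatorname{Var}_\pi(f)\le\pi(|\nabla f|^2)$ for all smooth functions $f$ of $x$. It can be exponentially small in $B$.

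\begin{theorem}\label{thm:pdmp}
Consider the BPS or the ZZS under Assumption~\ref{ass:U}. Let $|h|\le1$, $N\ge2$, $\eps\in(0,1]$ and $Q=d+B+\log N$. Consider either of the following settings.
\begin{enumerate}
\item[(a)] The rate $\lambda>0$ is arbitrary, $\Delta=1$, and $c$ depends on $d,L,\lambda$.
\item[(b)] Assumption~\ref{ass:r} holds, $\lambda$ and $\Delta$ are suitably chosen in $[1,Q^c]$, and $c$ depends only on $r,L$.
\end{enumerate}
Then the estimator \eqref{eq:H} is unbiased and can be computed with
\[
\E[\mathrm{rounds}]\le(Q/\eps)^c,\qquad \E[\mathrm{calls}]\le(1+\eps)N+Q^c/m .
\]
In root mean square, $H$ is within $Q^c/(m^2N)$ of $\bar h_N$, which is within $Q^c/\sqrt{mN}$ of $\pi(h)$.
\end{theorem}
\begin{proof}
Write $D=d+B+1$ and $W=e^{|x|^2/8}$. The field $xWe^{-U}$ has positive flux out of every centred ball, and its divergence is at most $(D-1-|x|^2/4)We^{-U}$. Splitting the integral at $|x|^2=4D$ gives $\pi(W)\le De^{D/2}$. With the Gaussian tail of $v$, this yields
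\begin{equation}\label{eq:tail}
\pi(G_R^c)\le2\exp(2D-R^2/8).
\end{equation}

Let $\mathcal Af=\operatorname{tr}\nabla^2f-\nabla U\cdot\nabla f$. \citet[Theorem 1.4]{BBCG} prove that if $W\ge1$ and $\mathcal AW\le-aW+b\mathbf 1_{\mathcal B}$ for a ball $\mathcal B$, then the Poincar\'e constant is at most $(1+bC_{\mathcal B})/a$. Here $C_{\mathcal B}$ is the Poincar\'e constant of the restriction to $\mathcal B$. Our $W$ qualifies with $a=1/4$, $b=De^{D/2}$ and radius $2\sqrt D$. The oscillation of $U$ on this ball is at most $4LD$, so comparison with the uniform law gives $C_{\mathcal B}\le CDe^{4LD}$. Hence
\begin{equation}\label{eq:m}
\log(1/m)\le CLD .
\end{equation}

For a potential with Hessian bounded by $L$ and quadratic growth, \citet[Theorem 1]{LW} prove that both semigroups have norm at most $C_0e^{-\nu t}$ on centred $L^2(\pi)$ functions, where
\[
\nu\ge c_0\,m\lambda\big/\big(\sqrt{dm}+\sqrt{dL}+\lambda\big)^2
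\]
and $C_0,c_0$ are absolute. The norm is also at most one, and $\Delta\ge1$. So Assumption~\ref{ass:T} holds with $T=C(dL+\lambda^2)/(m\lambda)$.

Use Proposition~\ref{prop:index} with $R^2=C_1Q$. Then $1/q$ and $mT_*$ are bounded by fixed powers of $R$. By \eqref{eq:tail} and \eqref{eq:m}, condition \eqref{eq:loc} holds once $C_1$ is large enough. Theorem~\ref{thm:est} now applies.
\end{proof}

\subsection{Comparison with independent replicates}

Fix an even $C^2$ function $w$ with $w(0)>0$ and $w(u)=(|u|-1)^2/2$ for $|u|\ge1/2$. For $\beta\ge1$, consider
\[
U(x)=\beta w\big(x_1/\sqrt\beta\big)+\tfrac12\sum_{i\ge2}x_i^2,\qquad \pi_0=\pi(\cdot\mid x_1<0),\qquad h=\mathbf 1\{x_1>0\},
\]
so that $\pi(h)=1/2$. Assumptions~\ref{ass:U} and~\ref{ass:r} hold with $r=1$, a fixed $L$, and $B=C\beta$. By \eqref{eq:m} in dimension one and tensorisation, $m\ge e^{-C\beta}$. Theorem~\ref{thm:pdmp}(b) with $N=d^Ce^{C\beta}$ thus gives an unbiased estimator with root mean square error below $1/100$. With enough processors, its expected parallel time is polynomial in $d$ and $\beta$.

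\begin{proposition}\label{prop:barrier}
In this example, take either sampler, any refreshment rate, any lag $\Delta$ and any coupling. Average any number of replicates of the ACRG estimator of \citet{CSC}, with any burn-in and length. The probability that no replicate simulates $Z^1$ beyond time $t$, and that the average is at least $1/4$, is at most $Ct^2e^{-\beta w(0)}/\Delta$.
\end{proposition}
\begin{proof}
The density $f$ of $x_1$ under $\pi$ satisfies $f(0)\le Ce^{-\beta w(0)}$. If a path goes from $x_1<0$ to $x_1\ge a>0$ by time $u$, then the integral of $a^{-1}(v_1)_+\mathbf 1\{0<x_1<a\}$ over $[0,u]$ is at least one. Take expectations, use $\pi_0\le2\pi$, and let $a\to0$. This gives $\E h(Z^1_u)\le uf(0)$.

An ACRG estimator integrates $h(Z^1)$ against a weight at most $2/\Delta$, and $h(Z^2)$ against a non-positive weight. A replicate that finishes by time $t$ is therefore at most $(2/\Delta)\int_0^th(Z^1_u)\dd u$. This non-negative variable has mean at most $t^2f(0)/\Delta$. Apply Markov's inequality to its average over the replicates.
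\end{proof}

Unless $\Delta$ is itself exponentially small, independent replicates thus need a time exponential in $\beta$, however many processors there are.

\section{Discussion}

Couplings within modes are enough to move the cost of slow mixing from the number of iterations to the number of processors, while keeping the estimator exactly unbiased. We close with the limits of this conclusion.

\paragraph{The dependence on the index.} A polynomial dependence on $1/q$ in Theorem~\ref{thm:sim} is unavoidable. Hide independent uniform points $y_1,\dots,y_k$ in $[0,1]$. Let $F$ send $y_i$ to $y_{i+1}$ for $i<k$, and everything else to $y_1$. The index is at least $1/k$, yet almost surely each round reveals at most one new point.

\paragraph{Communication and exponents.} Algorithm~3 has large exponents, which we have not optimised, and we have not tested it numerically. Algorithm~1 is the natural candidate for implementation. If a law $\nu$ with $\inf_x\ip{\delta_x}{\nu}\ge q$ is available, the $z_n$ can be drawn from it. One epoch then suffices with probability at least $1-N(1-q)^b$, and the processors share only their seeds until the final assembly.

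\paragraph{High-dimensional targets.} Theorem~\ref{thm:pdmp}(b) uses a large refreshment rate, at which the samplers are diffusive, and its exponent grows with $r$ and $L$. We do not know whether the index is polynomial in $d$ at the rates used in practice. We have not treated the boomerang and coordinate samplers.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:index}(a)}

Snap the single flight that follows the first refreshment. Let $\tau_0$ be the time of that refreshment, let $\tau_1$ be the duration of the flight, and put $a=(16\sqrt dLR)^{-1}$. Consider the event that $\tau_0\le a$, that $\tau_1\in[a,2a]$, that all $\varrho_i\in[1,2]$, and that the Poisson process of the snapped flight has no point in $[0,2a]\times[0,6\sqrt dLR]$. It depends on the seed alone, and has probability at least $a^2/C$.

On this event, a path from $G_R$ has $|x|\le2R$ at time $\tau_0$. It then travels at speed at most $2\sqrt d$ inside the ball of radius $3R$, where $|\nabla U|\le3LR$, and so it does not bounce. It ends on the grid, which has at most $(3R/a+1)^d$ points in that ball. Its state at time $1$ is determined by this grid point and the seed. Two independent draws from a law with at most $k$ atoms agree with probability at least $1/k$, which proves the claim. \qed

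\subsection{Proof of Proposition~\ref{prop:index}(b)}

Constants now depend on $r$ and $L$ only, and $R$ is large. Write $\gamma=1/\lambda=R^{-c}$, $A=R^{10}$ and $\delta_0=R^{-50}$. The exponent $c\ge100$ is chosen last, and the constants $C$ do not depend on it. Recall that $d+B\le R^2$.

\paragraph{Step 1: one flight.} A flight from $x$, with duration $\tau$ and Gaussian initial velocity $v$, ends at $x+\tau v+e$, where $e$ is due to the bounces. We claim that, for $|x|\le R^3$,
\begin{equation}\label{eq:flight}
\Prob(\text{bounce})\le A\gamma,\quad \E|e|\le A\gamma^2,\quad \E|e|^2\le A\gamma^3,\quad |\E e+\gamma^2\nabla U(x)|\le A\gamma^3 .
\end{equation}
Along the flight, $|\nabla U|\le g:=L(|x|+\tau|v|)$. For each fixed $p$, the $L^p$ norms of $\tau|v|$ and $g$ are at most $C\gamma R$ and $CR^3$. Given $(\tau,v)$, a bounce has probability at most $\tau|v|g$. Also $|e|\le2\tau|v|$, and $e=0$ without a bounce. This gives the first three bounds.

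For the last, set $b(u,v)=(v\cdot u)_+^2u/|u|^2$ for the BPS, with $b(0,v)=0$, and $b(u,v)_i=(v_iu_i)_+v_i$ for the ZZS. In both cases $|b(u,v)|\le|v|^2|u|$, the map $b(\cdot,v)$ is $C|v|^2$-Lipschitz, and the Gaussian average of $b(u,\cdot)$ is $u/2$. Compensating the jumps of the velocity gives
\[
\E[e\mid\tau,v]=-2\int_0^\tau(\tau-t)\,\E\big[b(\nabla U(x(t)),v(t))\mid\tau,v\big]\dd t .
\]
The value of $b$ here differs from $b(\nabla U(x),v)$ by at most $C\tau|v|^3$ before the first bounce, and by at most $2|v|^2g$ afterwards. Thus $\E[e\mid\tau,v]=-\tau^2b(\nabla U(x),v)$, up to an error of at most $C\tau^3|v|^3(1+g^2)$. This error has mean at most $C\gamma^3R^9$, and $\E\tau^2=2\gamma^2$. This proves \eqref{eq:flight}.

Since $|\tau v+e|\le\tau|v|$, a flight from $|x|\le R^3$ increases $|x|^2$ by at most $(2B+2R^3A\gamma+2d)\gamma^2\le3R^2\gamma^2$ on average. Let $x_j$ denote the positions at successive refreshments. By optional stopping, for $\rho\le R^3$ and $J\gamma^2\le R$,
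\begin{equation}\label{eq:exit}
\Prob\Big(\max_{j\le J}|x_j|>\rho\ \Big|\ x_0\Big)\le\frac{|x_0|^2+3R^3}{\rho^2}.
\end{equation}

\paragraph{Step 2: polynomially many clusters.} This step is a version of the determining-modes argument of \citet{FP}. Fix the seed and consider the recursion
\[
\psi_{j+1}=\psi_j-\gamma^2\nabla U(\psi_j)+\tau_{j+1}w_{j+1}.
\]
By Assumption~\ref{ass:r} and $\gamma L\le1$, the difference $z_j$ of two solutions satisfies
\[
|z_{j+1}|^2\le(1-\gamma^2)|z_j|^2+2L\gamma^2|\Pi z_j|^2,\qquad|z_{j+1}-z_j|\le L\gamma^2|z_j| .
\]
Let $a=1/(8L^{3/2})$ and $n=\lceil a/\gamma^2\rceil$, so that $a\le n\gamma^2\le2a$. A cubic grid on the range of $\Pi$ divides any set of diameter at most $\rho$ into at most $C$ pieces whose projections have diameter at most $\rho/(4\sqrt L)$. For two points of one piece, induction gives $|z_j|\le\rho$ and $|\Pi z_j|\le\rho/(2\sqrt L)$ for $j\le n$. Consequently
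\[
|z_{j+1}|^2\le(1-\gamma^2)|z_j|^2+\gamma^2\rho^2/2,\qquad |z_n|^2\le\tfrac12(1+e^{-a})\rho^2 .
\]
Repeat this subdivision $O(\log R)$ times. We obtain a deterministic $J_*$, with $a\le J_*\gamma^2\le C\log R$, and a seed-dependent partition of $\{|\psi_0|\le2R\}$ into at most $R^C$ cells. The image of each cell at step $J_*$ has diameter at most $\delta_0/3$.

The simulator uses default velocities for the $J_*$ flights after the first refreshment. Start from a point of $G_R$. Unless $\tau_0>1$, the position $x_0$ at that refreshment has $|x_0|\le2R$. Take $\psi_0=x_0$ and stop when $|x_j|>R^2$. By \eqref{eq:flight}, $x_j$ follows the recursion for $\psi_j$ up to two cumulative errors. One is a martingale with second moment at most $J_*A\gamma^3\le CA\gamma\log R$, and the other is bounded by the same quantity. Gr\"onwall's lemma multiplies their maximum by at most $e^{LJ_*\gamma^2}\le R^C$.

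Call the starting point \emph{good} for the seed if
\[
|x_0|\le2R,\qquad |x_{J_*}|\le R^2,\qquad |x_{J_*}-\psi_{J_*}|\le\delta_0/3 .
\]
By Doob's inequality and \eqref{eq:exit}, each point of $G_R$ is good with probability at least $1/2$, once $c$ is large. Now draw two starting points independently from a law $\mu$ on $G_R$. By Cauchy--Schwarz, they are both good, with $x_0$ in the same cell, with probability at least
\begin{equation}\label{eq:cluster}
R^{-C}\,\E\big[\mu(\text{good})^2\big]\ge R^{-C}/4 .
\end{equation}
Their positions are then within $\delta_0$ of each other, and in the ball of radius $R^2$.

\paragraph{Step 3: from proximity to equality.} Let $\delta_{i+1}=\delta_i^{5/4}$, and let $I$ be the first index with $\delta_I\le\gamma^{3/4}$. Then $\delta_I>\gamma^{15/16}$. For $i=0,\dots,I$ in turn, the simulator snaps a group of $J_i=\lceil\delta_i^{3/2}/\gamma^2\rceil$ flights. Note that $J_i\ge\gamma^{-1/2}\ge\delta_i^{-1/4}$ and $\sum_iJ_i\gamma^2\le1$.

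Condition on the starting points and on the part of the seed used in Step 2, within the event of \eqref{eq:cluster}. Each path on its own still follows the sampler. By \eqref{eq:exit}, the probability that either has a refreshment position outside the ball of radius $R^3$ during these groups is at most $4/R^2$. We apply \eqref{eq:flight} to each path up to such an exit.

Suppose that the positions are within $\delta_i$ at the start of group $i$. They are within $\delta_{i+1}$ at its end unless one of the following happens.
\begin{itemize}
\item The group has $\sigma^2<\delta_i^{3/2}$. Since $\sigma^2$ has mean $2J_i\gamma^2$ and variance $20J_i\gamma^4$, this has probability at most $20/J_i\le20\delta_i^{1/4}$.
\item We have $\sigma^2\ge\delta_i^{3/2}$, but the two grid points differ. By \eqref{eq:grid}, this has probability at most $R\delta_i^{1/4}$.
\item Bounces displace one of the paths by more than $\delta_{i+1}/2$. By Markov's inequality, this has probability at most $4J_iA\gamma^2/\delta_{i+1}\le8A\delta_i^{1/4}$.
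\end{itemize}
In the last group, the probability that either path bounces at all is at most $2J_IA\gamma\le4A\gamma^{1/8}$. As $\sum_i\delta_i^{1/4}\le2\delta_0^{1/4}$, all these probabilities together are at most $1/2$. Outside these events the two paths end the last group at the same grid point. All later flights use default velocities, so the paths then coincide.

Finally, let $J=1+J_*+\sum_iJ_i$ and $\Delta=4\gamma J$, so that $1\le\Delta\le R^{c+1}$. By a Chernoff bound, the first $J$ flights last longer than $\Delta$ with probability at most $e^{-J}\le e^{-a\lambda^2}$. The index is therefore at least $R^{-C}/8-e^{-a\lambda^2}$, which exceeds $R^{-c}$ for $c$ and $R_0$ large enough. \qed

\end{document}
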